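# Exact Inference over Mallows Preferences Beyond Monotone Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact probability that a Mallows ranking of $m$ items satisfies a given partial order. Kenig and Kimelfeld gave a polynomial-time solution for comparisons that run monotonically along the reference ranking, and later work extended it to partial orders of bounded cover width. We go beyond both results in two ways. First, we establish a conditional independence property of the Mallows model that yields inference in time $m^{O(w^2)}$, where $w$ is the treewidth of a graph formed by the evidence and the reference ranking. The quadratic exponent is optimal under the Exponential Time Hypothesis, already for a single chain of comparisons and any fixed rational dispersion below one. Second, we show that inference is polynomial for evidence of bounded interval width. This fragment strictly contains that of bounded cover width, and it includes all non-crossing evidence. Both algorithms also sample exactly from the posterior.

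## 1 Introduction

People seldom rank every available alternative. A voter orders the candidates she knows, and a customer compares a few products from a large catalog. To fit a ranking model to such data, one needs the probability that a random ranking agrees with the observed comparisons. To make predictions, one needs the distribution of the ranking given those comparisons.

We consider these tasks in the *Mallows model* [Mallows, 1957], where the probability of a ranking decays geometrically with its distance from a *reference ranking* $\sigma$. For arbitrary evidence, exact inference is intractable [Lu and Boutilier, 2014]. Closed forms exist in special cases, such as partitioned preferences [Lebanon and Mao, 2008] and forests in which every subtree occupies an interval of $\sigma$ [Björner and Wachs, 1989]. Under the uniform distribution the task is to count linear extensions, which is polynomial when the cover graph has bounded treewidth [Kangas *et al.*, 2016]. In the nonuniform case, the answer also depends on where the compared items lie in $\sigma$, and on the unmentioned items between them.

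Kenig and Kimelfeld [2016] approached the problem through the *Repeated Insertion Model* [Doignon *et al.*, 2004], which builds a ranking by inserting the items in the order of $\sigma$. Their Theorem 2 gives polynomial time for the evidence $\{\sigma_{i_1}\succ\sigma_{i_2},\ \sigma_{i_3}\succ\sigma_{i_4},\dots\}$ when $i_1<i_2\le i_3<i_4\le\cdots$, or when all these inequalities are reversed. Kenig *et al.* [2018] generalized this to every partial order, with running time $m^{\mathrm{cw}+O(1)}$. Here the *cover width* $\mathrm{cw}$ is the largest number of inserted items that still await a direct comparison with a later item. Ping *et al.* [2020] developed solvers for related queries over labeled items. To our knowledge, cover width is the most general published criterion for exact inference under arbitrary dispersion.

Cover width can be large on very regular evidence. If a user interleaves two groups of $n$ items, or makes $n$ nested comparisons, then the cover width can be $n$. In this paper we replace the insertion order with tree-shaped decompositions, and obtain polynomial time in both situations.

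**Contributions.** We prove the following results.

1. We associate a graph with the evidence, and show that its separators induce conditional independences (Theorem 1). This gives exact inference in time $m^{O(w^2)}$, where $w$ is the treewidth of the graph (Theorem 2). A monotone chain has $w=1$. Many families of chains have bounded treewidth and unbounded cover width.
2. We define the *interval width* $\mathrm{iw}$ of the evidence and give exact inference in time $m^{O(\mathrm{iw})}$ (Theorem 3). We always have $\mathrm{iw}\le\mathrm{cw}$, and the evidence of Kenig and Kimelfeld has $\mathrm{iw}=1$. If each comparison crosses at most $c$ others, then $\mathrm{iw}\le 2c+2$, whatever the directions of the comparisons and the depth of their nesting.
3. We show that, under the Exponential Time Hypothesis, no algorithm runs in time $f(w)\,m^{o(w^2)}$, even on a single chain with a fixed dispersion (Theorem 4).

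**Roadmap.** Section 2 fixes notation. Section 3 describes rankings by tables and proves the independence property. Sections 4 and 5 present the two algorithms, and Section 6 proves the lower bound. Section 7 concludes.

## 2 Preliminaries

### 2.1 The Mallows Model and Evidence

**Basic notation.** We name the items $[m]=\{1,\dots,m\}$ so that $\sigma=1,\dots,m$. A ranking is a word that lists the items from top to bottom. For any word $u$ over an ordered alphabet, $\mathrm{inv}(u)$ is the number of pairs of positions in which the larger letter comes first. Let $[n]_q!=\prod_{i=1}^n(1+q+\dots+q^{i-1})$. By MacMahon's formula [Stanley, 2012, Section 1.7], the words $u$ with $n_j$ copies of each letter $j$ satisfy

$$\sum_u q^{\mathrm{inv}(u)}=\frac{[\sum_j n_j]_q!}{\prod_j [n_j]_q!}. \tag{1}$$

**The Mallows model** with dispersion $\phi\in(0,1]$ assigns to a ranking $r$ the probability $P(r)=\phi^{\mathrm{inv}(r)}/[m]_\phi!$.

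**Evidence** is a nonempty strict partial order $\nu$, where $x\succ y$ requires $x$ to be ranked above $y$. We write $V$ for the set of items that occur in some comparison, and call the other items *free*. Two comparable items form a *cover pair* if no item lies strictly between them in $\nu$. The evidence is a *chain* if it orders $V$ totally. The *cover width* $\mathrm{cw}(\nu)$ is the maximum, over $t$, of the number of items in $[t]$ that form a cover pair with an item outside $[t]$.

Let $\Omega(\nu)$ be the set of rankings that satisfy $\nu$, and define

$$Z_\nu(q)=\sum_{r\in\Omega(\nu)}q^{\mathrm{inv}(r)},\qquad\text{so that}\qquad P(\nu)=\frac{Z_\nu(\phi)}{[m]_\phi!}.$$

By *exact inference in time $\tau$* we mean computing the polynomial $Z_\nu$ in deterministic time $\tau$, and drawing a ranking exactly from $P(\cdot\mid\nu)$ in expected time $\tau$. We take $\phi$ to be rational and omit factors polynomial in its bit length.

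### 2.2 Tree Decompositions

We use standard facts about treewidth [Cygan *et al.*, 2015, Chapter 7]. A graph of treewidth $w$ has a *nice tree decomposition*: a rooted tree with polynomially many nodes $z$, each holding a *bag* $B_z$ of at most $w+1$ vertices. The root and the leaves have empty bags. Every internal node either *introduces* a vertex into the bag of its only child, *forgets* a vertex of that bag, or *joins* two children that have the same bag as itself. For a graph on at most $m$ vertices, such a decomposition can be found in time $m^{O(w)}$ [Arnborg *et al.*, 1987].

For disjoint vertex sets, we say that $B$ *separates* $C$ from $D$ if every path from $C$ to $D$ meets $B$. Let $C_z$ be the set of vertices that occur in bags below $z$ but not in $B_z$. Then $B_z$ separates $C_z$ from the vertices outside $B_z\cup C_z$. The two children of a join node have disjoint sets $C_z$.

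We also use the following bound. If the vertices of a graph can be ordered so that at most $k$ edges leave each prefix, then its treewidth is at most $k$.

## 3 A Table Representation for Mallows

### 3.1 Table Probabilities

**Definition 1 (Table).** *Let $B$ be a set of $k$ items and $r$ a ranking. Deleting $B$ from $\sigma$ leaves $k+1$ possibly empty segments, called* rows. *Deleting $B$ from $r$ leaves $k+1$ possibly empty segments, called* columns. *Both are numbered $0,\dots,k$ in order. The* cell *$(i,j)$ is the set of items in row $i$ and column $j$. The* table *$T_B(r)$ consists of the order in which $r$ ranks $B$, together with the matrix $(n_{ij})$ of cell sizes.*

Thus a table of $B$ is an order of $B$ together with a nonnegative integer matrix whose row sums are the sizes of the rows. It is *consistent* if the order violates no comparison of $\nu$. If $B\subseteq B'$, then $T_{B'}(r)$ determines $T_B(r)$, and we say that it *refines* $T_B(r)$. Tables extend the position variables of Kenig and Kimelfeld: for $b\le t$ in $B$, the table determines the position of $b$ among the items $1,\dots,t$.

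The rest of the ranking is described by the following *coordinates*.

- For each row $i$, the word $u_i$ lists the columns of the items of that row, in the order of $\sigma$.
- For each column $j$, the word $v_j$ lists the rows of the items of that column, in the order of $r$.
- For each cell, the permutation $\pi_{ij}$ gives the order in which $r$ ranks the items of that cell.

The next lemma is the classical decomposition of a double coset of the symmetric group. The resulting distribution on tables is a $q$-analogue of the Fisher–Yates distribution [Diaconis and Simper, 2021; Diaconis *et al.*, 2022].

**Lemma 1.** *Let $T$ be a table of $B$. Given $T_B=T$, the coordinates are mutually independent, and each has probability proportional to $\phi^{\mathrm{inv}}$. Moreover,*

$$W(T):=\sum_{r:\,T_B(r)=T}q^{\mathrm{inv}(r)}=q^{Q(T)}\,\frac{\prod_i[\sum_j n_{ij}]_q!\ \prod_j[\sum_i n_{ij}]_q!}{\prod_{i,j}[n_{ij}]_q!}, \tag{2}$$

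*where the integer $Q(T)$ is computable from $T$ in polynomial time.*

*Proof.* The table fixes the positions of the items of $B$ and the positions occupied by each column. The word $u_i$ selects the items of cell $(i,j)$, the word $v_j$ selects their positions, and $\pi_{ij}$ assigns the items to the positions. Hence the rankings with table $T$ correspond bijectively to all tuples in which $u_i$ has $n_{ij}$ copies of $j$, $v_j$ has $n_{ij}$ copies of $i$, and $\pi_{ij}$ has length $n_{ij}$.

Let $Q(T)$ count the inverted pairs that contain an item of $B$, or whose items differ in both row and column. This number is read directly from $T$. Every other inverted pair shares only a row, only a column, or both. Therefore

$$\mathrm{inv}(r)=Q(T)+\sum_i\mathrm{inv}(u_i)+\sum_j\mathrm{inv}(v_j)+\sum_{i,j}\mathrm{inv}(\pi_{ij}).$$

Independence follows, and (1) gives (2). □

**Example 1.** *Let $B=\{3\}$ and $r=4,1,3,6,2,5$. The rows are $\{1,2\}$ and $\{4,5,6\}$, and the columns are $\{4,1\}$ and $\{6,2,5\}$. We have $u_0=01$, $u_1=011$, $v_0=10$, $v_1=101$ and $\pi_{11}=21$. These account for three of the six inversions of $r$. The other three, $(4,3)$, $(3,2)$ and $(4,2)$, are counted by $Q(T)$.*

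### 3.2 Conditional Independence Given a Table

**Definition 2 (Evidence graph).** *The graph $H(\nu)$ has vertex set $V$. Two items are adjacent if no item of $V$ lies between them in $\sigma$, if they form a cover pair, or if they are incomparable in $\nu$. We write $\mathrm{tw}(\nu)$ for its treewidth.*

For a chain, $H(\nu)$ is the union of two paths, one following $\sigma$ and one following $\nu$. This is the incidence graph used in permutation pattern matching [Ahal and Rabinovich, 2008; Berendsohn *et al.*, 2019]. Free items are not vertices, and there may be any number of them.

For $X\subseteq V$, let $E_X$ be the event that the ranking satisfies all comparisons of $\nu$ within $X$.

**Lemma 2.** *Suppose that $B$ separates $C$ from $D$ in $H(\nu)$, and let $x\in C$ and $y\in D$. Then $x$ and $y$ lie in different rows, and some $b\in B$ lies strictly between them in $\nu$. Consequently, $E_{B\cup C\cup D}=E_{B\cup C}\cap E_{B\cup D}$.*

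*Proof.* The items of $V$ in one row form a path that avoids $B$, which proves the first claim. Since $x$ and $y$ are not adjacent, they are comparable. A maximal chain of $\nu$ between them is a path of cover pairs, so it contains some $b\in B$. The comparison of $x$ with $y$ then follows from their comparisons with $b$. □

With $B$ fixed, call an event a *$C$-event* if it is a union of events of the form $T_{B\cup C}=T'$, where $T'$ is consistent. For example, $E_{B\cup C}$ is a $C$-event.

**Theorem 1.** *Suppose that $B$ separates $C$ from $D$ in $H(\nu)$, and let $T$ be a consistent table of $B$. One can find in polynomial time two disjoint sets of coordinates such that, given $T_B=T$, every $C$-event depends only on the first set and every $D$-event depends only on the second. In particular, a $C$-event and a $D$-event are independent given $T_B=T$.*

*Proof.* A *$C$-row* is a row that contains an item of $C$. A column is *admissible* for an item $x$ if placing $x$ in it violates no comparison between $x$ and $B$. A *$C$-column* is a column that is admissible for some item of $C$. The *$C$-coordinates* are the words $u_i$ of the $C$-rows, the words $v_j$ of the $C$-columns, and the permutations $\pi_{ij}$ of the cells that lie in both. Define the $D$-coordinates in the same way.

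By Lemma 2, no row is both a $C$-row and a $D$-row. The same holds for columns. Indeed, if $x\succ b\succ y$, then every column admissible for $x$ is above $b$, and every column admissible for $y$ is below $b$. So the two sets of coordinates are disjoint.

Let $T'$ be a consistent table of $B\cup C$. We show that the $C$-coordinates decide whether $T_{B\cup C}=T'$. They give the column of every item of $C$. If one of these items lies in a column that is not admissible for it, then the event fails.

Otherwise, every item of $C$ lies in both a $C$-row and a $C$-column. For such a cell, $u_i$, $v_j$ and $\pi_{ij}$ give the exact position of each of its items. We therefore know the order of $B\cup C$ and the places where $C$ cuts the rows and the columns. Only $C$-rows and $C$-columns are cut. It remains to determine how each cell is divided.

- If the cell is in a $C$-row and a $C$-column, we know its items and their positions.
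- If it is in a $C$-row only, its column is not cut, and $u_i$ identifies its items.
- If it is in a $C$-column only, its row is not cut, and $v_j$ identifies its positions.
- Any other cell is not divided.

Thus $T_{B\cup C}$ is determined. The argument for $D$ is the same, and independence follows from Lemma 1. □

## 4 Inference over a Tree Decomposition

Theorem 1 lets us use tables as the states of a dynamic program.

**Theorem 2.** *For every partial order $\nu$ and every dispersion, exact inference can be done in time $m^{O(w^2)}$, where $w=\mathrm{tw}(\nu)$.*

*Proof.* Take a nice tree decomposition of $H(\nu)$ of width $w$. For a node $z$ and a consistent table $T$ of $B_z$, let $g_z(T)$ be the sum of $q^{\mathrm{inv}(r)}$ over the rankings $r\in E_{B_z\cup C_z}$ with $T_{B_z}(r)=T$. The empty set has a single table. Its value is $[m]_q!$ at a leaf and $Z_\nu(q)$ at the root. At internal nodes we use the following rules.

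*Forget.* If $z$ has child $z'$, then $g_z(T)=\sum_{T'}g_{z'}(T')$, where $T'$ ranges over the consistent tables of $B_{z'}$ that refine $T$.

*Introduce.* Suppose that $B_z=B_{z'}\cup\{x\}$, and that $T$ refines the table $T_0$ of $B_{z'}$. The bag $B_{z'}$ separates $C_{z'}$ from $\{x\}$, and $T_{B_z}=T$ is an $\{x\}$-event. Lemma 2 and Theorem 1 give

$$g_z(T)=g_{z'}(T_0)\,W(T)/W(T_0).$$

*Join.* If $z$ has children $z_1$ and $z_2$, then $B_z$ separates $C_{z_1}$ from $C_{z_2}$. The same two results give

$$g_z(T)=g_{z_1}(T)\,g_{z_2}(T)/W(T).$$

These identities hold for every $q\in(0,1]$, so they are polynomial identities and the divisions are exact. Each stored polynomial has degree at most $m^2$ and nonnegative integer coefficients at most $m!$. A bag has at most $(w+1)!\,(m+1)^{(w+2)^2}$ tables. The total time is therefore $m^{O(w^2)}$.

For sampling, we define a recursive procedure. Given $z$ and $T$ with $g_z(T)\ne0$, it draws a ranking conditioned on $T_{B_z}=T$ and $E_{B_z\cup C_z}$.

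- At a leaf, it draws an unconditioned Mallows ranking.
- At a forget node, it picks $T'$ with probability proportional to the value of $g_{z'}(T')$ at $\phi$, and recurses.
- At a join node, it draws $r_1$ and $r_2$ independently from the two children. It returns the ranking with table $T$ that takes its $C_{z_1}$-coordinates from $r_1$ and all its other coordinates from $r_2$.
- At an introduce node, it draws $r_1$ from the child with table $T_0$, and independently draws $r_2$ from $P(\cdot\mid T_{B_z}=T)$. Relative to $T_0$, it takes the $C_{z'}$-coordinates from $r_1$ and the others from $r_2$.

The last two cases are correct because the coordinates are independent and the two conditions involve disjoint sets of them. A ranking conditioned only on a table is drawn coordinate by coordinate, and each coordinate is drawn letter by letter using (1). Every node is visited once. All probabilities are rationals of polynomial length, so each choice can be made exactly from fair bits within the stated expected time. □

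Call a sequence of items *monotone* if it is increasing or decreasing. Call it *separable* if it is a single item, or a concatenation of two separable sequences such that all items of one precede all items of the other in $\sigma$.

**Corollary 1.** *For every fixed $p$, exact inference takes polynomial time on the following chains, with arbitrary free items:*

1. *concatenations of $p$ monotone sequences;*
2. *arbitrary interleavings of $p$ monotone sequences that lie in disjoint intervals of $\sigma$;*
3. *separable sequences.*

*Proof.* In the first case, order $V$ by $\sigma$. A prefix is left by at most one edge of the path that follows $\sigma$, at most one edge within each monotone sequence, and at most $p-1$ edges between the sequences. Hence $\mathrm{tw}(\nu)\le2p$. The second case is symmetric, with $V$ ordered by $\nu$.

In the third case the treewidth is known to be bounded [Ahal and Rabinovich, 2008]. Indeed, each part in the recursive construction is consecutive along both paths, so at most four edges leave it. Give each concatenation a bag that holds the endpoints of the edges leaving its two parts. This is a tree decomposition with bags of size at most 16. □

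**Example 2.** *Let $x_1<\dots<x_n<y_1<\dots<y_n$, with any number of free items between them. The chain $x_1\succ y_1\succ x_2\succ y_2\succ\dots\succ x_n\succ y_n$ has cover width $n$ and treewidth at most $4$. The bound of Kenig et al. is $m^{n+O(1)}$, whereas Theorem 2 gives $m^{O(1)}$.*

## 5 Inference over Nested Intervals

The evidence graph is dense when many pairs are incomparable. For such evidence we use a second decomposition. It rests on the familiar fact that a Mallows ranking is a random shuffle of independent rankings of two intervals of $\sigma$ (see Huang *et al.* [2012] on riffled independence).

**Definition 3 (Interval width).** *For an interval $I\subseteq[m]$, let $\mu(I)$ be the maximum number of pairwise disjoint cover pairs with exactly one item in $I$. An* interval tree *splits $[m]$ recursively into two intervals until singletons remain. The* interval width *$\mathrm{iw}(\nu)$ is the minimum, over interval trees, of the largest $\mu(I)$ in the tree.*

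This is the maximum matching width of Vatshelle [2012], restricted to trees that respect $\sigma$. The tree that repeatedly splits off the last item shows that $\mathrm{iw}(\nu)\le\mathrm{cw}(\nu)$. In the theorem of Kenig and Kimelfeld, at most one comparison leaves each prefix of $\sigma$, so both parameters equal one.

For each interval we need a small set of items that meets all cover pairs leaving it, and these sets must be compatible with each other. We use the König covers of Jeong *et al.* [2015], and include a short proof of the properties we need.

Let $N(U)$ be the set of items that form a cover pair with an item of $U$. Among the sets $U\subseteq I$ that minimize

$$h_I(U)=|N(U)\setminus I|-|U|,$$

let $U_I$ be one of smallest size. Put $B_I=(I\setminus U_I)\cup(N(U_I)\setminus I)$. Then $B_I$ is a minimum vertex cover of the cover pairs leaving $I$, with as many items in $I$ as possible. By König's theorem $|B_I|=\mu(I)$, so exhaustive search finds it in time $m^{\mu(I)+O(1)}$.

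**Lemma 3.** *Let $I$ and $J$ be intervals.*

1. *If $J\subseteq I$, then $U_J\subseteq U_I$.*
2. *If $I\cap J=\emptyset$, then no cover pair joins $U_I$ to $U_J$.*

*Proof.* For the first claim,

$$\begin{aligned}
0\le h_I(U_I\cup U_J)-h_I(U_I)&=|N(U_J)\setminus(I\cup N(U_I))|-|U_J\setminus U_I|\\
&\le|N(U_J)\setminus(J\cup N(U_I\cap U_J))|-|U_J\setminus U_I|\\
&=h_J(U_J)-h_J(U_I\cap U_J).
\end{aligned}$$

So $U_I\cap U_J$ also minimizes $h_J$, and it must equal $U_J$.

For the second claim, suppose that $X=U_I\cap N(U_J)$ and $Y=U_J\cap N(U_I)$ are nonempty. Deleting $X$ from $U_I$ deletes all of $Y$ from $N(U_I)\setminus I$. The deletion strictly increases $h_I$, so $|X|>|Y|$. By symmetry $|Y|>|X|$, a contradiction. □

**Theorem 3.** *For every partial order $\nu$ and every dispersion, exact inference can be done in time $m^{O(k)}$, where $k=\mathrm{iw}(\nu)$.*

*Proof.* Compute every $\mu(I)$ by bipartite matching. An optimal tree is then found in polynomial time, by trying every split point of every interval in order of length.

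A *configuration* of $I$ is a ranking $\rho$ of $I$ together with an integer $y_b\in\{0,\dots,|I|\}$ for each $b\in B_I\setminus I$. This integer stands for the number of items of $I$ ranked above $b$. For $b\in I$, let $y_b$ be the actual number of items above $b$ in $\rho$. The configuration is *valid* if both of the following hold.

- The ranking $\rho$ respects every cover pair within $I$.
- For each cover pair of $u\in U_I$ and $b\notin I$, the item $u$ is among the top $y_b$ items of $\rho$ if and only if $u\succ b$.

For a vector $y$ indexed by $B_I$, let $F_I(y)$ be the sum of $q^{\mathrm{inv}(\rho)}$ over the valid configurations with that vector. At the root, $B_I$ is empty and $F_I=Z_\nu$. At a leaf, $F_I$ is computed directly.

Suppose that $I$ splits into $I_1$ followed by $I_2$, and let $B^*=B_I\cup B_{I_1}\cup B_{I_2}$. Lemma 3 gives

$$B^*\cap I_j=I_j\setminus U_{I_j}\subseteq B_{I_j}\qquad\text{and}\qquad B^*\setminus I=B_I\setminus I. \tag{3}$$

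A ranking $\rho$ of $I$ consists of rankings $\rho_1,\rho_2$ of the two parts and a word $s$ over $\{1,2\}$ that interleaves them. We have $\mathrm{inv}(\rho)=\mathrm{inv}(\rho_1)+\mathrm{inv}(\rho_2)+\mathrm{inv}(s)$.

By (3), a configuration of $I$ defines $y_b$ for all $b\in B^*$. Let $y^j_b$ count the letters $j$ among the first $y_b$ letters of $s$. Then $\rho_j$ and the restriction of $y^j$ to $B_{I_j}$ form a configuration of $I_j$. An item of $I_j$ is among the top $y_b$ items of $\rho$ exactly when it is among the top $y^j_b$ items of $\rho_j$. Since $U_{I_j}\subseteq U_I$, each validity condition of a child is thus equivalent to the condition that $I$ imposes on the same cover pair. Each remaining condition of $I$ concerns two items $u\in I$ and $b$ that both belong to $B^*$, and it only prescribes whether $y_u<y_b$. Therefore

$$F_I(y)=\sum_{y^1,y^2}F_{I_1}\big(y^1|_{B_{I_1}}\big)\,F_{I_2}\big(y^2|_{B_{I_2}}\big)\,S(y^1,y^2). \tag{4}$$

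The sum is over the vectors $y^j\in\{0,\dots,|I_j|\}^{B^*}$ such that $y^1+y^2$ agrees with $y$ on $B_I$ and meets the remaining conditions. The factor $S(y^1,y^2)$ sums $q^{\mathrm{inv}(s)}$ over the interleavings $s$ with the following property: for each $b\in B^*$, some prefix of $s$ has $y^1_b$ ones and $y^2_b$ twos, and if $b\in I_j$ then the next letter is $j$.

Conversely, every triple $(\rho_1,\rho_2,s)$ counted in (4) yields a valid configuration with exactly these vectors. Indeed, by (3) an item $b\in B^*\cap I_j$ has position $y_b^j+1$ in $\rho_j$, so it occupies the place right after its prefix.

The factor $S$ is a sum over lattice paths with prescribed points and steps. Appending a 1 after $t$ twos has weight $q^t$, and appending a 2 has weight 1, so $S$ is computed in polynomial time. As $|B^*|\le3k$, each node involves at most $(m+1)^{6k}$ pairs of vectors. To sample, pick a term of (4) in proportion to its value at $\phi$, draw $s$ step by step, and recurse independently on the two parts. □

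Two pairs $\{a,b\}$ and $\{a',b'\}$ *cross* if $a<a'<b<b'$, up to renaming. The next proof adapts the splitting procedure of Firman *et al.* [2024, Lemma 5].

**Proposition 1.** *If each cover pair crosses at most $c$ others, then $\mathrm{iw}(\nu)\le2c+2$.*

*Proof.* For $1\le i<j\le m+1$, say that a cover pair *pierces* $(i,j)$ if one of its items lies strictly between $i$ and $j$ and the other lies outside $[i,j]$. No pair pierces $(1,m+1)$. Suppose that $j>i+1$ and that at most $2c$ pairs pierce $(i,j)$. We find $t$ strictly between $i$ and $j$ such that the same bound holds for $(i,t)$ and $(t,j)$.

If no pair pierces $(i,j)$, let $t$ be the largest item strictly between $i$ and $j$ that forms a cover pair with $i$. Every pair that pierces $(i,t)$ or $(t,j)$ then crosses $\{i,t\}$. If there is no such item, take $t=i+1$, and no pair pierces either side.

Otherwise, sort the piercing pairs by their inner item. Let $e$ be a median pair and $t$ its inner item. A pair that pierces $(i,t)$ either pierces $(i,j)$ with inner item smaller than $t$, or crosses $e$. There are at most $c$ pairs of each kind. The case of $(t,j)$ is symmetric.

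The resulting intervals $[i,j-1]$ form an interval tree. A cover pair that leaves $[i,j-1]$ contains $i$, contains $j$, or pierces $(i,j)$. Hence $\mu([i,j-1])\le2c+2$. □

**Example 3.** *Let $x_1<\dots<x_n<y_n<\dots<y_1$, with the comparisons $x_i\succ y_i$ and $x_{i+1}\succ y_i$. No two of them cross, so the interval width is at most $2$. The cover width is at least $n$. The treewidth is at least $n-1$, since the $x_i$ are pairwise incomparable.*

*In the other direction, the chain of Example 2 has interval width at least $n/2$. Every interval tree has an interval with between $n/2$ and $n$ items of $V$, and such an interval never contains both $x_i$ and $y_i$. So neither of Theorems 2 and 3 subsumes the other.*

## 6 The Quadratic Exponent Is Necessary

Permutation pattern matching can be solved with an exponent that is linear in the treewidth of the incidence graph [Berendsohn *et al.*, 2019]. We show that Mallows inference differs. By the sparsification lemma [Impagliazzo *et al.*, 2001], the Exponential Time Hypothesis (ETH) implies that, for some $\delta>0$, 3-SAT cannot be decided in time $O(2^{\delta e})$, where $e$ is the number of variables plus the number of clauses.

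**Theorem 4.** *Fix a rational $\phi\in(0,1)$, and assume ETH. There are no functions $f$ and $\eta$, with $\eta(w)=o(w^2)$, such that $P(\nu)$ can be computed in time $f(w)\,m^{\eta(w)}$ for all chains $\nu$, where $w=\mathrm{tw}(\nu)$.*

The case $\phi=1$ must be excluded, since then $P(\nu)=1/|V|!$. Throughout this section, $q=\phi$.

### 6.1 Chains as Matrix Products

Renumber the free items as $1,\dots,N$, in the order of $\sigma$. A chain item is in *slot* $r\in\{0,\dots,N\}$ if exactly $r$ free items precede it in $\sigma$. The *ends* of an interval $I=\{r+1,\dots,s\}$ of free items are the slots $r$ and $s$.

We read a ranking from the top and record the set $S\subseteq[N]$ of free items seen so far. The following matrices act on row vectors with basis $(\mathbf e_S)$. They serve only in the analysis.

$$\mathbf e_S\,a_t=\begin{cases}q^{|\{s\in S\,:\,s>t\}|}\,\mathbf e_{S\cup\{t\}}&t\notin S,\\0&t\in S,\end{cases}\qquad\quad \mathbf e_S\,K_I(x)=x^{|S\cap I|}\,\mathbf e_S.$$

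We have $a_t^2=0$, and $a_ta_s=q\,a_sa_t$ for $s<t$. The matrix $K_I(x)^{-1}a_tK_I(x)$ equals $x\,a_t$ if $t\in I$, and equals $a_t$ otherwise. Let $A_I=\sum_{t\in I}a_t$, and let $\langle X\rangle$ denote the $(\emptyset,[N])$ entry of a matrix $X$.

A run of free items of any length is described by $G=\sum_jA_{[N]}^j=(1-A_{[N]})^{-1}$. A chain item in slot $r$ forms $|S\setminus[r]|+|[r]\setminus S|$ inversions with free items, so it is described by the diagonal matrix

$$D_r=q^rK_{[N]}(q)\,K_{[r]}(q^{-2}).$$

Put $M_r=GD_r$. If the items of a chain lie in slots $r_1,\dots,r_k$ from top to bottom, and form $d$ inversions among themselves, then

$$Z_\nu(q)=q^{d}\,\langle M_{r_1}\cdots M_{r_k}M_N\rangle. \tag{5}$$

Here we used that $D_N$ fixes $\mathbf e_{[N]}$. The order in $\sigma$ of chain items that share a slot affects only $d$, so we may choose it as we wish.

A *letter* is one of the matrices $1\pm a_t$, $A_I$ and $K_I(x)^{\pm1}$, where $I$ is an interval and $x$ is a single indeterminate. The interval of the letters $1\pm a_t$ is $\{t\}$. The next lemma uses interpolation, in the manner of Valiant [1979].

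**Lemma 4.** *Given a product $X$ of letters, the Laurent polynomial $\langle X\rangle$ can be computed in time polynomial in $N$ and the length of $X$, using an oracle for the probabilities of chains. The slot sequence of each query is obtained by replacing every letter with a string over $0$, $N$ and the ends of its interval, and then appending copies of $N$.*

*Proof.* We enlarge the set of allowed factors in three steps.

*Step 1: the factors $M_r^{\pm1}$.* Append $M_N^{-1}M_N$ to the product. Let $h$ be the number of inverse factors, and let $F(L)$ be the value obtained by replacing each $M_r^{-1}$ with $M_r^L$. For $L\ge1$, the oracle gives $F(L)$ by (5). We want $F(-1)$.

The diagonal entries of $D_r$ are roots of $\chi(z)=\prod_{j=0}^N(z-q^j)$, and $M_r-D_r$ strictly increases $|S|$. Hence $\chi(M_r)$ strictly increases $|S|$, and $\chi(M_r)^{N+1}=0$. So, for all integers $L$, each entry of $M_r^L$ is a fixed linear combination of the functions $L^iq^{jL}$ with $0\le i,j\le N$. The same holds for $F(L)$ with $0\le i,j\le hN$. Thus $F$ satisfies the linear recurrence with characteristic polynomial $\prod_{j=0}^{hN}(z-q^j)^{hN+1}$, whose constant term is nonzero. We query $L=1,\dots,(hN+1)^2$ and run the recurrence two steps backwards.

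*Step 2: also the factors $K_I(\xi)^{\pm1}$, where $\xi$ is one of four indeterminates $x,y,u,z$.* If $I$ has ends $r<s$, then

$$M_s^{-1}M_r=D_s^{-1}D_r=q^{r-s}K_I(q^2).$$

Step 1 therefore evaluates the product whenever each indeterminate is set to a power of $q^2$. These powers are distinct. The result is a Laurent polynomial of polynomial degree in four variables, so interpolation recovers it.

*Step 3: the remaining letters.* The matrix $G$ is $M_0K_{[N]}(y)^{-1}$ evaluated at $y=q$, and $G^{-1}$ is obtained likewise. For $\Delta=K_{[N]}(u)K_I(u)^{-1}$ we have

$$\Delta^{-1}G^{\mp1}\Delta=(1-A_I-uA_{[N]\setminus I})^{\pm1}.$$

The entries are polynomials in $u$, and setting $u=0$ gives $(1-A_I)^{\pm1}$. For $I=\{t\}$, these are the letters $1\mp a_t$. Finally, replace each letter $A_I$ with $K_I(z)^{-1}(1-A_I)K_I(z)=1-zA_I$. If there are $j$ such letters, we recover $\langle X\rangle$ by setting $y=q$, then setting $u=0$, and taking $(-1)^j$ times the coefficient of $z^j$.

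All numbers have polynomial length, and the replacements use only the stated slots. □

We next place several items at once by means of commutators, a device familiar from Barrington [1989]. For a set $F$ of free items, let $a_F$ be the product of the matrices $a_t$ over $t\in F$, in increasing order.

**Lemma 5.** *If $1\le|F|\le3$, then for some $\gamma>0$ the matrix $Y_F=1+\gamma a_F$ is a product of at most ten letters $1\pm a_t$ with $t\in F$.*

*Proof.* The case $|F|=1$ is immediate. Otherwise let $t=\max F$ and $\beta=a_t$, and write $Y_{F\setminus\{t\}}=1+\alpha$. Its inverse $1-\alpha$ is the same product reversed, with the signs flipped. Since $\alpha^2=\beta^2=0$ and $\beta\alpha=q^{|F|-1}\alpha\beta$,

$$(1+\alpha)(1+\beta)(1-\alpha)(1-\beta)=1+(1-q^{|F|-1})\,\alpha\beta.\qquad\square$$

### 6.2 The Reduction

The construction has $p$ intervals of free items, each of which supplies items to $p$ places along the chain. This gives $p^2$ counters, while the treewidth is only $O(p)$.

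*Proof of Theorem 4.* Fix an integer $p$. Take a 3-CNF formula with $e\ge p^2$ variables and clauses in total.

**Equations.** Introduce a 0/1 unknown for each literal, and two slack unknowns for each clause. Require that complementary literals sum to 1, and that the literals and slacks of each clause sum to 3. These $e$ equations have a 0/1 solution if and only if the formula is satisfiable.

Divide the equations into $p^2$ nonempty groups of size at most $\lceil e/p^2\rceil$. Add the equations of each group with the multipliers $1,6,6^2,\dots$. Each side of an original equation is at most 5, so there are no carries. We obtain an equivalent system

$$\sum_v c_{ij}(v)\,\xi_v=b_{ij}\qquad(1\le i,j\le p) \tag{6}$$

with nonnegative integer coefficients. Both the sum of all the coefficients and $b=\sum_{i,j} b_{ij}$ are at most $\Lambda=p^2\,6^{\lceil e/p^2\rceil}$.

**Free items.** For each unknown $\xi_v$, create $c_{ij}(v)$ *units* of *type* $(i,j)$. Number all the units $\ell=1,\dots,n$ so that those of each unknown are consecutive. Unit $\ell$ has three free items $s_\ell,s'_\ell,t_\ell$, and we call $\ell$ their *index*.

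In $\sigma$, the free items form consecutive *tracks* $I_0,\dots,I_p$. Track $I_0$ is $s_1,s'_1,\dots,s_n,s'_n$. For $i\ge1$, track $I_i$ lists the items $t_\ell$ of the types $(i,\cdot)$ by increasing index.

**The product.** For an unknown with units $\ell_0,\dots,\ell_1$, define

- the *triples* $\{s_\ell,s'_\ell,t_\ell\}$ for $\ell_0\le\ell\le\ell_1$, and
- the *links* $\{s_{\ell_0}\}$, $\{s'_{\ell_1}\}$, and $\{s'_\ell,s_{\ell+1}\}$ for $\ell_0\le\ell<\ell_1$.

This is a variant of the truth-setting gadget for three-dimensional matching [Garey and Johnson, 1979]. There are exactly two ways to cover each of these items $s_\ell,s'_\ell$ once. We may take all the triples, which we read as $\xi_v=0$. Or we may take all the links, which we read as $\xi_v=1$, and which leaves the items $t_\ell$ uncovered.

Let $R_j$ be the product of the letters $K_{\{t_\ell\}}(x)$ over the units of the types $(\cdot,j)$. These letters commute, and we write both $R_j$ and $R_j^{-1}$ by increasing index. Define

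$$X=\prod_F Y_F\ \cdot\ \prod_{j=1}^p\Big(R_j^{-1}\,A_{I_1}^{b_{1j}}\cdots A_{I_p}^{b_{pj}}\,R_j\Big),$$

where $F$ ranges over all triples and links, sorted by their least index. This is a product of $O(\Lambda)$ letters.

Let $A_{ij}$ be the sum of $a_{t_\ell}$ over the units of type $(i,j)$. Then $R_j^{-1}A_{I_i}R_j=xA_{ij}+(A_{I_i}-A_{ij})$. So the coefficient of $x^b$ in $\langle X\rangle$ is

$$\Big\langle\prod_FY_F\ \prod_j\prod_iA_{ij}^{b_{ij}}\Big\rangle. \tag{7}$$

Expanding (7) gives products of the matrices $a_t$, all with positive coefficients. Such a product contributes a positive amount if it contains every free item exactly once, and contributes zero otherwise. Hence (7) is positive if and only if some choice of values for the unknowns leaves exactly $b_{ij}$ items of each type $(i,j)$ uncovered. This is the system (6). By Lemma 4, we can therefore decide satisfiability in time $\Lambda^{O(1)}$, using queries on $\Lambda^{O(1)}$ items. The exponents do not depend on $p$.

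**Treewidth of the queries.** Assign a *stage* to every chain item of a query, according to the letter it comes from. The letters of $Y_F$ get the least index in $F$. The letters $K_{\{t_\ell\}}(x)^{\pm1}$ get stage $\ell$. The letters $A_{I_i}$ and the appended string get stage $n+1$. By Lemma 4, the slot of a chain item of stage $\ell$ is either an end of a track, or adjacent to a free item of index $\ell$ or $\ell+1$.

Order the chain items by stage, breaking ties by position in the chain. Within each slot, let $\sigma$ list the chain items in this order. Consider a prefix $\Pi$ of the order. For some $\ell$, it contains all items of stage below $\ell$ and none of stage above $\ell$. We bound the number of edges that leave $\Pi$ along each of the two paths of $H(\nu)$.

The chain is a concatenation of $2p+1$ runs of nondecreasing stage: one for the factors $Y_F$, and two for each $j$. The set $\Pi$ contains a prefix of each run. So at most $4p+1$ edges of this path leave $\Pi$.

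For the path that follows $\sigma$, consider a slot between two free items of the same track. Call it *low* if both have index below $\ell$, and *high* if both have index above $\ell+1$. Call every other slot, including the ends of the tracks, *mixed*. There are $O(p)$ mixed slots: the $p+2$ track ends, at most 12 slots adjacent to items of index $\ell$ or $\ell+1$, and at most one more slot in each track.

Chain items in low slots belong to $\Pi$, and those in high slots do not. A low slot is never next to a high slot, since neighboring slots share a free item. Within a mixed slot, the items of $\Pi$ come first. Hence membership in $\Pi$ changes $O(p)$ times along $\sigma$. By the bound in Section 2.2, every query has treewidth at most $\kappa p$, for an absolute constant $\kappa$.

**Running time.** Suppose that $f$ and $\eta$ exist, and let $\eta^*(p)=\max_{w\le\kappa p}\eta(w)=o(p^2)$. For each fixed $p$, we decide 3-SAT in time

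$$O\big(\Lambda^{O(1+\eta^*(p))}\big)=O\big(2^{\varepsilon(p)\,e}\big),\qquad\text{where }\varepsilon(p)=O\!\left(\frac{1+\eta^*(p)}{p^2}\right).$$

Since $\varepsilon(p)$ tends to zero, a large enough $p$ contradicts ETH. □

## 7 Conclusions

Exact Mallows inference does not require evidence that is monotone, or even of bounded cover width. It is polynomial whenever the treewidth of the evidence graph or the interval width is bounded. In terms of treewidth, the best possible exponent under ETH is quadratic.

Our algorithms rely on the Mallows distribution, whereas that of Kenig *et al.* applies to every repeated insertion model. Theirs also has the smaller exponent when the cover width is close to the interval width. We leave open whether Theorem 2 remains true when the edges between incomparable items are removed from the evidence graph.
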